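# RP-GLM: High-Accuracy Bayesian Inference from One Random Projection of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximations of the design matrix make Bayesian inference affordable in large generalized linear models (GLMs). But they leave a bias, and random projections have appeared especially ill suited to the task. We prove that a single Gaussian random projection, computed before the responses or the likelihood are known, is enough to sample from the posterior of the full parameter vector. For every design, Gaussian prior and log-concave likelihood, total variation error $\varepsilon$ is attained at rank $O((k+\log\frac1\varepsilon)\log^4\frac k\varepsilon)$. Here $k$ measures what is learned from the data; under the model its mean is at most three times the mutual information between parameter and responses. No spectral decay or smoothness is assumed. The remaining computation is linear in the sample size and polynomial in $k$. The rank is optimal up to logarithms, even among methods with adaptive matrix–vector access to the design. Without log-concavity, the optimal projection rank is quadratic in the information gain.

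## 1. Introduction

A genomic study or a text corpus may supply far more covariates than its responses can inform. The posterior then contains little information relative to the size of the design matrix, yet standard samplers reread that matrix at every iteration. One would like to compress the design once and carry out inference on the compressed data.

Trippe et al. (2019) pursued this goal with LR-GLM, which replaces the design by a truncated singular value decomposition (SVD). Their error bounds are useful when the discarded singular values are small and the log likelihood has controlled derivatives. In non-conjugate models, their estimates can be inconsistent even within the retained subspace. Random projections, which are cheaper than the SVD, performed poorly in their experiments. It remained unclear what rank accurate inference actually requires.

We show that the rank is governed by the information in the responses, and that a random projection attains it. Our method, RP-GLM, solves a short sequence of low-dimensional Bayesian GLMs, all built from one projection. It has three properties:

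1. *Accuracy:* its output is a full-dimensional posterior draw up to total variation error $\varepsilon$, at a cost polylogarithmic in $1/\varepsilon$.
2. *Obliviousness:* the projection is linear, takes one pass, and serves any responses and log-concave likelihood within the information budget.
3. *Optimality:* no method based on matrix–vector products can use substantially fewer of them.

The paper is theoretical, and we defer all proofs to the Appendix.

## 2. Bayesian inference in GLMs

Let $X\in\mathbb R^{N\times D}$ have rows $x_n^\top$ and $\mathrm{nnz}(X)$ nonzero entries. The likelihood of the responses $Y$ is
$$p(Y\mid X\beta)=\exp\sum_{n=1}^N\phi(y_n,x_n^\top\beta).$$
We take the prior $\gamma=\mathcal N(0,I_D)$; an affine change of variables covers every Gaussian prior. We assume that the evidence is positive and finite. Write $\pi$ for the posterior, and $\mu$ and $\Sigma$ for its mean and covariance.

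The GLM is *log-concave* if each $\phi(y_n,\cdot):\mathbb R\to[-\infty,\infty)$ is concave and upper semicontinuous. Examples include logistic, probit, Poisson and quantile regression, as well as hard linear constraints. In this case $\Sigma\preceq I$, and we define
$$\mathcal I:=\mathrm{KL}(\pi\,\|\,\gamma)+\mathrm{tr}(I-\Sigma).$$
The first term is the information gain and the second is the effective number of parameters. We often use $\|\mu\|^2\le2\,\mathrm{KL}(\pi\|\gamma)$, which follows from $\mathrm{KL}(\pi\|\gamma)=\mathrm{KL}(\pi\|\mathcal N(\mu,I))+\|\mu\|^2/2$.

We count real arithmetic operations. Evaluating $\phi(y_n,\cdot)$ and a supergradient has unit cost. Where no supergradient exists, the evaluation reports on which side the support lies.

**Table 1.** Methods that use $X$ through a product with $M$ columns. Here $k\ge\mathcal I$.

| Method | Columns | $M$ | Error |
|---|---|---|---|
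| LR-GLM | singular vectors | chosen by user | bias depending on the spectrum |
| Importance sampling | prior draws | about $e^{\mathrm{KL}}$ | Monte Carlo error |
| RP-GLM | prior draws | $k\,\mathrm{polylog}(k/\varepsilon)$ | $\varepsilon$ in total variation |

**Related work.** LR-GLM and likelihood-informed subspace methods (Spantini et al., 2015; Zahm et al., 2022) retain the prior outside a fixed subspace. Proposition 5.4 shows that every such method can need a far larger rank than ours.

Geppert et al. (2017) use random projections to compress observations in Gaussian regression. Guhaniyogi and Dunson (2015) compress covariates and prove asymptotic guarantees for prediction. Our inner problem is their compressed regression with a different prior.

High-accuracy samplers revisit the full likelihood adaptively. Recent guarantees depend on a condition number (Ascolani and Zanella, 2026; Chen et al., 2026; OpenAI, 2026) or polynomially on $D$ (Kook and Vempala, 2025). Importance sampling from the prior is non-adaptive, but its cost is exponential in the information gain (Chatterjee and Diaconis, 2018).

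We borrow two ideas. Rotating the current state together with fresh prior draws comes from elliptical slice sampling (Murray et al., 2010), which uses one fresh draw. Analyzing a random subspace by a martingale, one hyperplane at a time, is due to Klartag and Regev (2011). The second-moment argument behind such sampling theorems gives rank $k^2$ (Theorem 5.5). Our main technical contribution is a contraction estimate that holds at nearly linear rank.

## 3. RP-GLM

If $G$ has independent prior draws as columns, then $Gc$ is a prior draw for every unit vector $c$. Thus $m$ columns supply a whole sphere of candidates, and the likelihood of each can be computed from $XG$. RP-GLM selects a candidate, mixes it with fresh prior draws, and repeats. It selects from the unit ball, which keeps the problem convex, and removes the resulting radial bias by a final rejection step.

Given $k\ge\max(\mathcal I,2)$ and $\varepsilon\in(0,\frac12]$, set
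$$\ell=C_1\log(k/\varepsilon),\quad\delta=e^{-\ell},\quad K=3k+6\ell,\quad m=\lceil C_0K\ell^2\rceil,\quad T=\lceil4\ell\rceil,\quad J=\lceil80\ell\rceil,$$
where $C_0$ and $C_1$ are large universal constants.

**Algorithm 1.** Make up to $J$ independent runs of the following steps.

1. Draw $\xi_0\sim\gamma$.
2. For $t=0,\dots,T$:
   - Draw a uniform unit vector $u\in\mathbb R^m$ and a standard Gaussian matrix $\Xi_t\in\mathbb R^{D\times m}$. Set $G_t=\xi_tu^\top+\Xi_t(I-uu^\top)$.
   - Draw $c_t$ from the unit ball with density proportional to $h_t(c)=p(Y\mid XG_tc)$.
   - Set $\xi_{t+1}=G_tc_t/\|c_t\|$.
3. Find $c_*$ that maximizes $h_T$ over $\{\|c\|\le\frac34\}$ to within a factor $e$. Write $c_T=c_*+s(\theta-c_*)$ with $\|\theta\|=1$ and $s\in[0,1]$.
4. If $s\ge1-1/m$, return $G_T\theta$ with probability
$$\min\Big\{1,\ \frac{h_T(\theta)}{4e\,(1-\theta^\top c_*)\,h_T(c_T)}\Big\}.$$

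If no run returns, output the first $\xi_0$.

Collect all the $\xi_0$ and $\Xi_t$ in advance into a Gaussian matrix $\Omega$ with $M=J(1+(T+1)m)$ columns. By induction, each $G_t$ equals $\Omega$ times a matrix with orthonormal columns. We store only these coefficient matrices. The algorithm therefore needs only $X\Omega$ and $Y$ until it forms its output $\Omega w$.

## 4. Low-rank data approximations for conjugate Gaussian regression

Consider Gaussian regression with noise precision $\tau$, and let $\lambda_i$ be the singular values of $X$. Direct calculation gives
$$\mathcal I=\frac12\|\mu\|^2+\frac12\sum_i\Big[\log(1+\tau\lambda_i^2)+\frac{\tau\lambda_i^2}{1+\tau\lambda_i^2}\Big].\tag{1}$$
A large singular value contributes logarithmically to the sum, and a small one contributes about $\tau\lambda_i^2$. Even in this simplest model, a nearly linear dependence on $\mathcal I$ is unavoidable. We deduce this from a theorem of Chewi et al. (2023), which builds on Braverman et al. (2020).

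**Theorem 4.1.** *Suppose an algorithm accesses $X$ only through adaptively chosen products $Xv$ and $X^\top v$. If it samples within total variation $1/4$ in every conjugate regression with $\mathcal I\le k$, then it needs $\Omega(k/\log k)$ products in the worst case.*

## 5. Non-conjugate GLMs

### 5.1. Accuracy and cost of RP-GLM

Our main result matches this lower bound up to logarithms, without adaptivity and for every log-concave GLM.

**Theorem 5.1.** *Consider any log-concave GLM, with any $X$ and $Y$. Let $k\ge\max(\mathcal I,2)$ and $\varepsilon\in(0,\frac12]$. Let $\Omega\in\mathbb R^{D\times M}$ be standard Gaussian, with*
$$M=O\big((k+\log(1/\varepsilon))\log^4(k/\varepsilon)\big)$$
*as in Section 3. From $X\Omega$ and $Y$ alone, Algorithm 1 computes a unit vector $w$ in $N\,\mathrm{poly}(k,\log(1/\varepsilon))$ operations such that*
$$\mathrm{TV}\big(\mathrm{law}(\Omega w),\pi\big)\le\varepsilon .$$

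The law includes the randomness of $\Omega$. Forming $X\Omega$ and $\Omega w$ takes $O(M(\mathrm{nnz}(X)+D))$ operations. Since $X\Omega$ is linear in $X$, it can be accumulated from a stream, or summed across sites that hold different covariates.

Trippe et al. (2019) proved that LR-GLM is conservative in conjugate models. We obtain marginal variances that are both conservative and accurate in all log-concave models.

**Corollary 5.2.** *Let $\alpha\in(0,1)$. One projection of rank $k\alpha^{-2}\,\mathrm{polylog}(kD/(\alpha\varepsilon))$ yields estimates that, with probability at least $1-\varepsilon$, satisfy*
$$|\hat\mu_d-\mu_d|\le\alpha\,\Sigma_{dd}^{1/2}\quad\text{and}\quad\Sigma_{dd}\le\hat v_d\le(1+\alpha)\Sigma_{dd}\qquad\text{for all }d.$$

### 5.2. Interpreting the rank

**Proposition 5.3.** *Consider a log-concave GLM.*

*(a) If $(\beta,Y)$ is drawn from the model, then $\mathbb E\,\mathcal I\le3\,I(\beta;Y)$, where $I(\beta;Y)$ is the mutual information.*

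*(b) If $-\tau\le\phi''\le0$ and $\bar\mu$ is the posterior mode, then $\mathcal I\le\|\bar\mu\|^2+2\sum_i\log(1+\tau\lambda_i^2)$ for every $Y$.*

Part (b) covers approximately low-rank designs. Part (a) needs no structure in the design. For discrete responses it bounds $\mathbb E\,\mathcal I$ by three times the entropy of $Y$, which is small for rare events. In such problems every fixed low-dimensional subspace can fail.

**Proposition 5.4.** *There are log-concave GLMs with $N=D\to\infty$ and $\mathcal I=O(\log^2N)$ for which the following holds. Every distribution proportional to $\gamma(\beta)\,h(U^\top\beta)$, with $h$ arbitrary and $U$ of rank at most $N/\log^2N$, is at total variation distance $1-o(1)$ from $\pi$.*

RP-GLM solves these examples at rank $\mathrm{polylog}(N/\varepsilon)$.

### 5.3. Likelihoods that are not log-concave

A random projection still suffices without log-concavity, although we no longer claim an efficient algorithm.

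**Theorem 5.5.** *Take any measurable likelihood with $\max(\mathrm{KL}(\pi\|\gamma),2)\le k$. Let $\Omega$ be standard Gaussian with $M\ge Ck^2/\varepsilon^4$ columns, where $C$ is universal. Draw $w$ from the unit sphere with density proportional to $p(Y\mid X\Omega w)$. Then $\mathrm{TV}(\mathrm{law}(\Omega w),\pi)\le\varepsilon$.*

Both exponents of $k$ are sharp.

**Theorem 5.6.** *Let $k$ be large. Suppose a procedure, for every $D$, chooses $\Omega\in\mathbb R^{D\times M}$ independently of $X$ and sees $X$ only through $X\Omega$.*

*(a) If it attains total variation $1/10$ for all log-concave GLMs with $\mathcal I\le k$, then $M\ge k/C$.*

*(b) If it does so for all GLMs with $\mathrm{KL}(\pi\|\gamma)\le k$, then $M\ge k^2/C$.*

**Choosing $k$.** The algorithm needs an upper bound on $\mathcal I$, such as those in Proposition 5.3. It compresses the data only when $k$ is well below $D$. We have not optimized the logarithmic factors or the polynomial cost of the inner sampler, and we report no experiments.

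## Appendix A. Notation and cited results

The letter $C$ denotes universal constants that do not depend on $C_0$ or $C_1$. We choose $C_1$ so large that $K\le e^\ell$, $\delta\le10^{-4}$, and $\ell^2\delta/\varepsilon$ is smaller than any required constant. We then choose $C_0$ large.

Write $\sigma_n$ and $\omega_n$ for the uniform distributions on the unit sphere and the unit ball $\mathbb B_n$ of $\mathbb R^n$. Write $\gamma_n$ for the law of a standard Gaussian $D\times n$ matrix. Densities and $L^2$ norms are taken relative to $\gamma$, $\gamma_n$ or $\sigma_n$, as appropriate. In particular $F:=d\pi/d\gamma$. For a function $g$ on the sphere, $\hat g(u)$ is its average over the unit sphere of $u^\perp$. The Wasserstein distance $W_2$ uses the Euclidean metric.

**Fact A.1** (Talagrand's inequality; Otto and Villani, 2000; Bobkov and Ledoux, 2000). If $\nu$ has Lebesgue density equal to $e^{-\alpha\|x\|^2/2}$ times a log-concave function, then $W_2^2(\nu',\nu)\le\frac2\alpha\mathrm{KL}(\nu'\|\nu)$. The same holds for $\nu=\sigma_n$ with $\alpha=n-2$.

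**Fact A.2** (Klartag and Regev, 2011, Theorem 5.2). Let $f,g$ be bounded probability densities on the sphere, and let $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $s\le n/C$, then $|\int f\hat g\,d\sigma_n-1|\le Cs/n$.

**Fact A.3** (Grötschel et al., 1988; Lovász and Vempala, 2006). Let $h$ be log-concave on $\mathbb B_m$, with oracles for its values and for separating its superlevel sets. Suppose $h\ge e^{-m}\sup h>0$ on some unknown ball of radius $e^{-m}$. In $\mathrm{poly}(m,\log(1/\delta))$ operations and oracle calls, one can maximize $h$ to within a factor $e$ and sample from $h$ to within total variation $\delta$.

To see that the cited algorithms apply, shrink the unknown ball toward a maximizer by the factor $1/m$. This gives a ball in $\{h\ge\sup h/e\}$. The ellipsoid method therefore finds a near-maximizer, and its shallow-cut version finds a ball of radius $e^{-O(m)}$ in $\{h\ge\sup h/e^2\}$. That ball initializes the sampler.

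**Planted matrices.** For a distribution $\rho$ on $\mathbb R^D$ with density $f$, define
$$R_nf(G)=\int f(Gc)\,\sigma_n(dc),\qquad f_G(c)=\frac{f(Gc)}{R_nf(G)}.$$
Let $R_n\rho$ be the distribution with density $R_nf$. Draw $\xi\sim\rho$, $c\sim\sigma_n$ and $\Xi\sim\gamma_n$ independently, and put $G=\xi c^\top+\Xi(I-cc^\top)$. Then $(G,c)$ has the *planted law* $f(Gc)\,\gamma_n(dG)\,\sigma_n(dc)$. So $G\sim R_n\rho$, the conditional density of $c$ is $f_G$, and $Gc\sim\rho$.

For fixed unit vectors $c,c'$, the Gaussian vectors $Gc$ and $Gc'$ have correlation $c^\top c'$ under $\gamma_n$. If $f_j$ is the degree-$j$ Hermite component of $f\in L^2(\gamma)$, it follows that
$$\mathrm{Var}_{\gamma_n}(R_nf)=\sum_{j\ge1}\mathbb E\big[(c^\top c')^{2j}\big]\,\|f_{2j}\|_2^2\le\|f\|_2^2/n,\tag{2}$$
where $c,c'\sim\sigma_n$ are independent.

## Appendix B. Proof of Theorem 5.1

Sections B.1 and B.2 identify the stationary law of step 2 and show that steps 3 and 4 convert it to $\pi$. Sections B.3–B.5 prove the contraction estimate. Section B.6 combines these results.

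### B.1. Two consequences of log-concavity

**Lemma B.1.** *For all $\beta$ and all $s\in(0,1]$,*
$$F(\beta)\le e^{k+\mu^\top\beta}\qquad\text{and}\qquad\mathbb E_{\xi\sim\gamma}F(s\xi)\le s^{-k}.$$
*In particular $\|F(s\,\cdot)\|_2\le e^{k+\|\mu\|^2}\le e^{3k}$.*

*Proof.* Let $\Psi(t,v)=\log\mathbb E\,F((\xi-v)/t)^t$ for $t>0$. The perspective of a concave function is jointly concave, so $\Psi$ is concave by Prékopa's theorem. A change of variables gives
$$e^{\Psi(t,v)}=t^D\int F(\beta)^t\,\gamma(t\beta+v)\,d\beta .$$
Since $\log F$ lies below an affine function, we may differentiate under the integral. At $(1,0)$ we find $\Psi=0$, $\nabla_v\Psi=-\mu$, and
$$\partial_t\Psi=D+\mathrm{KL}(\pi\|\gamma)-\mathbb E_\pi\|\beta\|^2=\mathcal I-\|\mu\|^2\le k.$$
Hence $\Psi(t,v)\le k(t-1)-\mu^\top v$ for $t\ge1$. Taking $v=-t\beta$ and applying Jensen's inequality,
$$\mathbb E\,F(\beta+\xi/t)\le\exp\{k(1-1/t)+\mu^\top\beta\}.$$

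Setting $\beta=0$ and $t=1/s$ gives the second claim, because $e^{1-s}\le1/s$. Letting $t\to\infty$ gives the first claim in the interior of the support, by Fatou's lemma. Concavity along segments extends it to the boundary. ∎

### B.2. The rejection step

For $G\in\mathbb R^{D\times m}$, put $h(c)=F(Gc)$ and $B(G)=\int h\,d\omega_m$. The algorithm is unaffected by the unknown normalization of $F$. Define
$$F^\circ(\xi)=\frac1\zeta\int_0^1ms^{m-1}F(s\xi)\,ds,$$
where $\zeta$ makes $F^\circ$ the density of a distribution $\pi^\circ$. Lemma B.1 gives $\zeta\le m/(m-k)\le2$.

In polar coordinates $B=\zeta R_mF^\circ$. If $c$ has density proportional to $h$ on $\mathbb B_m$, then $c/\|c\|$ has density $F^\circ_G$. So, with exact sampling, step 2 maps $G_t\sim R_m\pi^\circ$ to $\xi_{t+1}\sim\pi^\circ$.

Call $G$ *regular* if
$$\sup_{\mathbb B_m}h\le e^{m/100}\qquad\text{and}\qquad\max\{R_mF(G),B(G)\}\ge e^{-m/100}.$$

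**Lemma B.2.** *Let $G$ be regular. Then Fact A.3 applies to the subroutines in steps 2 and 3. If $G_T=G$ and $c_T$ is sampled exactly, the accepted $\theta$ has sub-probability law*
$$q\,h(\theta)\,\sigma_m(d\theta)/B(G),\qquad q:=\frac{1-(1-1/m)^m}{4e}\ge\frac1{20}.$$

*Proof.* The convex set $\mathcal C=\{c\in\mathbb B_m:h(c)\ge\frac12e^{-m/100}\}$ has measure at least $\frac12e^{-m/50}$ under $\sigma_m$ or under $\omega_m$.

Under both measures, a halfspace at distance $\frac12$ from the origin has mass at most $e^{-m/8}$. Hence $\mathcal C$ contains a point of norm at most $\frac12$. Also, a slab of width $a$ has mass at most $a\sqrt m$, so $\mathcal C$ has width at least $e^{-m/50}/(2\sqrt m)$ in every direction. By John's theorem it contains a ball of radius $e^{-m/50}/(4m^{3/2})$.

Shrink this ball by the factor $\frac14$ toward the point of small norm. We obtain a ball of radius at least $e^{-m}$ in $\mathcal C\cap\frac34\mathbb B_m$. So Fact A.3 applies on both $\mathbb B_m$ and $\frac34\mathbb B_m$, and $h(c_*)\ge e^{-m}\sup h$.

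For $c=c_*+s(\theta-c_*)$ with $s\ge1-1/m$, log-concavity gives
$$h(c)\ge h(\theta)^s\,h(c_*)^{1-s}\ge h(\theta)/e.$$
Moreover $1-\theta^\top c_*\ge\frac14$, so the ratio in step 4 is at most one. In these coordinates
$$\omega_m(dc)=ms^{m-1}(1-\theta^\top c_*)\,ds\,\sigma_m(d\theta).$$
Multiply by $h(c)/B(G)$ and by the acceptance probability, then integrate over $s$. ∎

**Lemma B.3.** *We have $\zeta\ge1/40$ and $\|F^\circ\|_2\le e^K$. Under both $R_m\pi$ and $R_m\pi^\circ$, the probability that $G$ is irregular is at most $\delta e^{-K}$.*

*Proof.* Lemma B.1 gives $\sup h\le\exp(k+\|G^\top\mu\|)$. Under $\gamma_m$ we have $\|G^\top\mu\|\le3\sqrt{2km}$ except with probability $e^{-2m}$. So the first regularity condition fails with $\gamma_m$-probability at most $e^{-2m}$. By Cauchy–Schwarz,
$$R_m\pi(\text{irregular})\le e^{3k-m}+e^{-m/100}\le\delta e^{-K}.$$

Acceptance probabilities are at most one, so Lemma B.2 gives $B\ge qR_mF$ on regular $G$. Thus $\zeta=\int B\,d\gamma_m\ge q/2\ge1/40$, and $\|F^\circ\|_2\le40e^{3k}\le e^K$. The same argument now yields
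$$R_m\pi^\circ(\text{irregular})\le e^{K-m}+40e^{-m/100}\le\delta e^{-K}.\qquad∎$$

### B.3. A transport inequality for the coefficients

From here on, the analysis also uses matrices with $n\ge m$ columns. The definition of $F^\circ$ stays fixed.

**Lemma B.4.** *For each $n\ge m$ there is a function $Q(G)\ge1$, with mean at most $320$ under $R_n\pi^\circ$, that has the following property. If $b\ge0$ and $g\le e^bF^\circ_G$ is a probability density on the sphere, then*
$$W_2^2(g,F^\circ_G)\le100\,(b+\log Q(G))/m.$$

*Proof.* Let $h(x)=F(Gx)$ on $\mathbb B_n$, and let $Z=\zeta R_nF^\circ(G)$. Put $Q=A+A'$, where
$$A=\frac1Z\iint ms^{m/2-1}h(s\theta)\,ds\,\sigma_n(d\theta),\qquad A'=\frac1Z\int h(x)\,e^{n(1-\|x\|^2)/4}\,\omega_n(dx).$$
Then $A\ge1$. By Lemma B.1 and the inequality $e^{(1-s^2)/2}\le1/s$, the means of $A$ and $A'$ are at most $\zeta^{-1}m/(m/2-k)$ and $\zeta^{-1}n/(n/2-k)$. Each is at most $160$.

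Let $\nu$ be the distribution on $\mathbb B_n$ proportional to $h(x)e^{-n\|x\|^2/4}$. Draw $\theta\sim g$, then draw $s\in[0,1]$ with density proportional to $s^{m-1}h(s\theta)$, and set $x=s\theta$. The pair $(\theta,s)$ has density at most $e^bms^{m-1}h(s\theta)/Z$.

Write $a=b+\log Q$. Then $\mathbb E\,s^{-m/2}\le e^a$, so Jensen's inequality gives
$$\mathbb E\|\theta-x\|^2=\mathbb E(1-s)^2\le\mathbb E\log(1/s)\le2a/m.$$
The density of $x$ relative to $\nu$ is at most $e^as^{-n}$. Hence $\mathrm{KL}(\mathrm{law}(x)\|\nu)\le a+2an/m\le3an/m$. Fact A.1 with $\alpha=n/2$ gives $W_2^2(\mathrm{law}(x),\nu)\le12a/m$.

Therefore $W_2(g,\nu)\le5\sqrt{a/m}$. The same bound holds for $F^\circ_G$ in place of $g$, and the triangle inequality finishes the proof. ∎

### B.4. Removing one dimension

**Lemma B.5.** *Let $n$ be large and $1\le b\le n$. Let $f,g$ be probability densities on the sphere of $\mathbb R^n$ with $\|f\|_2,\|g\|_2\le e^b$. Then*

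*(a) $\|\hat f-\hat g\|_2^2\le C\,(b/n)\,W_2^2(f,g)$, and in particular $\|\hat f\|_2\le C$;*

*(b) $\sigma_n\{\hat g<\frac12\}\le2e^{-n/(Cb)}$.*

*Proof.* (a) Fix a unit vector $v$, and put $r=v^\top x$ and $V=-\log(1-r^2)$. For $x\sim\sigma_n$, a beta integral gives
$$\mathbb E\,e^{nV/4}=\mathrm B\big(\tfrac12,\tfrac{n-2}4\big)\big/\mathrm B\big(\tfrac12,\tfrac{n-1}2\big)\le4.$$
For $x\sim f$ or $x\sim g$, Cauchy–Schwarz then gives $\mathbb E\,e^{nV/8}\le2e^b$. So $\mathbb P(V>8(b+t)/n)\le2e^{-t}$, and
$$\mathbb E\,r^2\le\frac{Cb}n,\qquad\mathbb E\,\frac{r^6}{(1-r^2)^7}\le\mathbb E\,V^3e^{7V}\le C\Big(\frac bn\Big)^3.\tag{3}$$

Draw $u\sim\sigma_n$, and then two independent uniform unit vectors $x,x'$ in $u^\perp$. Comparing the laws of $x^\top x'$ in dimensions $n-1$ and $n$ shows that $(x,x')$ has density $a_n(1-(x^\top x')^2)^{-1/2}$, with $a_n\le1$. The Taylor coefficients of $(1-r^2)^{-1/2}$ lie in $[0,1]$. For an optimal coupling $(x,y)$ of $f$ and $g$, it follows that
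$$\|\hat f-\hat g\|_2^2\le\sum_{p=2,4,\dots}\big\|\mathbb E\,x^{\otimes p}-\mathbb E\,y^{\otimes p}\big\|^2.$$

The difference $x^{\otimes p}-y^{\otimes p}$ telescopes into $p$ terms. Up to the order of the factors, these are $(x-y)\otimes S_i$ with $S_i=x^{\otimes i}\otimes y^{\otimes(p-1-i)}$. Cauchy–Schwarz in each coordinate of $x-y$ gives
$$\big\|\mathbb E[(x-y)\otimes S_i]\big\|^2\le W_2^2(f,g)\,\big\|\mathbb E\,S_iS_i^\top\big\|_{\rm op}.$$
For $p=2$, the operator norm is at most $Cb/n$ by (3).

For $p\ge4$, we bound the operator norm by the Frobenius norm. With $(x',y')$ an independent copy of $(x,y)$, the squared Frobenius norm is
$$\mathbb E\big[(x^\top x')^{2i}(y^\top y')^{2(p-1-i)}\big]\le e_p:=\mathbb E(x^\top x')^{2p-2}+\mathbb E(y^\top y')^{2p-2}.$$
Now $\sum_{p\ge4}p^6r^{2p-2}\le Cr^6(1-r^2)^{-7}$. So (3) and Cauchy–Schwarz give
$$\sum_{p\ge4}p^2e_p^{1/2}\le C\Big(\sum_{p\ge4}p^6e_p\Big)^{1/2}\le C(b/n)^{3/2}.$$
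This proves the first claim. Taking $g=1$ gives the second.

(b) The function $g'=\min(g,8e^{2b})$ has integral at least $\frac78$. Let $E=\{\hat g<\frac12\}$. Apply Fact A.2 to the normalized versions of $1_E$ and $g'$. If $b\log(2/\sigma_n(E))\le n/C$ for a large enough $C$, then the average of $\hat g$ over $E$ is at least $\frac78\cdot\frac34>\frac12$. This is a contradiction. ∎

### B.5. The contraction estimate

**Proposition B.6.** *Suppose either that $\rho=\gamma$ and $\Lambda=K$, or that $\rho\le e^\Lambda\pi^\circ$ with $4\ell\le\Lambda\le K$.*

*(a) $R_m\rho$ is within total variation $5\delta$ of a distribution bounded by $e^{\Lambda/2+2\ell}R_m\pi^\circ$.*

*(b) If $\Lambda=6\ell$, then $\mathrm{TV}(R_m\rho,R_m\pi^\circ)\le\frac14$.*

*Proof.* Let $f$ be the density of $\rho$, so that $\|f\|_2\le e^{2K}$. In the second case, take a version with $f\le e^\Lambda F^\circ$ everywhere. We start with very many columns and remove one dimension at a time.

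**The process.** Draw $(G_{n_0},c_{n_0})$ from the planted law of $\rho$ with $n_0$ columns. For $n=n_0,\dots,m+1$, draw a uniform unit vector $u_n\perp c_n$. Let the columns of $O_n=O(u_n)$ be an orthonormal basis of $u_n^\perp$, and set $G_{n-1}=G_nO_n$ and $c_{n-1}=O_n^\top c_n$. Let $\mathcal F_n$ be generated by $G_{n_0},u_{n_0},\dots,u_{n+1}$.

When $f=1$, the matrix $G_n$ is Gaussian, and $c_n$ is uniform and independent of $\mathcal F_n$. In general the process is reweighted by $f(G_nc_n)$, and $G_nc_n$ does not depend on $n$. So $G_n\sim R_n\rho$. Given $\mathcal F_n$, the vector $c_n$ has density $f_n:=f_{G_n}$, and $u_n$ has density $\hat f_n$.

Put $g_n=F^\circ_{G_n}$ and $L_n=R_nf(G_n)/R_nF^\circ(G_n)$. Then
$$L_{n-1}=L_n\,\hat f_n(u_n)/\hat g_n(u_n).\tag{4}$$
By (2), we can choose $n_0$ so large that $\mathbb P(L_{n_0}>1+\delta)\le\delta$.

**Good states.** Let $\ell_n=\ell+2\log n$ and $b_n=2K+\ell_n$, so that $e^{-\ell_n}=\delta/n^2$. Call $G_n$ *good* if

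1. $L_n\le e^\Lambda$;
2. $L_n\ge e^{-\ell_n}$ and $\|f_n\|_2\le e^{b_n}$;
3. $\|g_n\|_2\le e^{b_n}$ and $Q(G_n)\le320e^{\Lambda+\ell_n}$.

We have $\mathbb P(L_n<a)\le a$ for all $a>0$. Also $\mathbb E\|f_n\|_2\le\int\sqrt{R_n(f^2)}\,d\gamma_n\le\|f\|_2$. So condition 2 fails with probability at most $2\delta/n^2$.

Similarly, condition 3 fails with probability at most $2e^{-\Lambda}\delta/n^2$ under $R_n\pi^\circ$. By a change of measure, the probability that condition 1 holds and condition 3 fails is at most $2\delta/n^2$.

At a good state,
$$W_2^2(f_n,g_n)\le C\min\{b_n/n,\ (\Lambda+\ell_n)/m\}.\tag{5}$$
The first bound follows from Fact A.1 on the sphere, since both densities have KL divergence at most $2b_n$ from $\sigma_n$. When $\rho=\gamma$, it implies the second bound because $\Lambda=K$. Otherwise $f_n\le e^{\Lambda+\ell_n}g_n$, and Lemma B.4 applies.

**One step.** Let $E_n=\{\hat g_n<\frac12\}$. Note that $\log m\le C\ell\log C_0$. The ratio $n/(b_n\ell_n)$ increases for $n\ge m$, and at $n=m$ it is at least $C_0/(C\log^2C_0)$. For $C_0$ large, Lemma B.5 therefore gives, at a good state,
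$$\sigma_n(E_n)\le\delta/n^2,\qquad\mathbb P(u_n\in E_n\mid\mathcal F_n)\le\|\hat f_n\|_2\,\sigma_n(E_n)^{1/2}\le\delta/n^2.\tag{6}$$

Writing $\hat f^2/\hat g=(\hat f-\hat g)^2/\hat g+2\hat f-\hat g$, we obtain
$$\mathbb E\Big[\frac{\hat f_n(u_n)}{\hat g_n(u_n)}\,1\{u_n\notin E_n\}\,\Big|\,\mathcal F_n\Big]\le1+2\|\hat f_n-\hat g_n\|_2^2+\sigma_n(E_n)\le1+\eta_n.\tag{7}$$
By (5) and Lemma B.5(a), we may take
$$\eta_n=\frac{Cb_n}n\min\Big\{\frac{b_n}n,\frac{\Lambda+\ell_n}m\Big\}+\frac\delta{n^2}.$$
Use the second term of the minimum for $n\le m^2$, and the first for $n>m^2$. For $C_0$ large this gives
$$\sum_{n>m}\eta_n\le C\log^3C_0\,\Big(\frac{K\Lambda\ell}m+\frac{K^2}{m^2}\Big)+\delta\le\eta:=\frac\Lambda{1000\,\ell}.$$

**All steps.** Let $\mathcal A_n$ be the event that $L_{n_0}\le1+\delta$ and that, for every $j>n$, the state $G_j$ is good and $u_j\notin E_j$. By (4) and (7),
$$L_n\,1_{\mathcal A_n}\exp\Big(-\sum_{n<j\le n_0}\eta_j\Big)$$
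is a nonnegative supermartingale as $n$ decreases. By the maximal inequality, the probability that $\mathcal A_n$ holds and condition 1 fails for some $n$ is at most $(1+\delta)e^{\eta-\Lambda}\le\delta$.

The remaining causes of failure are the initial value, conditions 2 and 3, and the events in (6). Each of these three causes has total probability at most $\delta$. Hence
$$\mathbb P(\mathcal A_m^c)\le4\delta,\qquad\mathbb E[L_m1_{\mathcal A_m}]\le(1+\delta)e^\eta.$$

By Markov's inequality, $\mathbb P(L_m>2e^\eta/\delta)\le5\delta$. Conditioning $R_m\rho$ on the complementary event proves (a).

For (b), we use three facts: the total variation distance equals $\mathbb E(1-1/L_m)_+$; we have $(1-1/L)_+^2\le L+1/L-2$; and $\mathbb E[1/L_m]\le1$. They give
$$\mathrm{TV}(R_m\rho,R_m\pi^\circ)\le4\delta+\sqrt{(1+\delta)e^\eta-1+8\delta}.$$
When $\Lambda=6\ell$ we have $\eta=0.006$, and the right side is below $\frac14$. ∎

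### B.6. Completing the proof

Consider first one run with exact sampling in step 2. If $B(G_t)=0$, take an arbitrary unit vector for $c_t$.

**From the prior to a warm start.** Let $\Lambda_0=K$ and $\Lambda_{t+1}=\Lambda_t/2+2\ell$, so that $\Lambda_t\in[4\ell,K]$. By induction, Proposition B.6(a) shows that the law of $G_t$ is within $5(t+1)\delta$ of a distribution bounded by $e^{\Lambda_{t+1}}R_m\pi^\circ$. The same statement holds for $\xi_{t+1}$ and $\pi^\circ$. After $\lceil\log_2K\rceil$ iterations, $\Lambda_t\le5\ell$.

**From a warm start to high accuracy.** Suppose $\rho\le e^{5\ell}\pi^\circ$; further iterations preserve this bound. Let $d=\mathrm{TV}(\rho,\pi^\circ)$. If $d\ge\delta$, the Jordan decomposition gives $\rho-\pi^\circ=d(\rho_+-\rho_-)$ with distributions $\rho_\pm\le e^{6\ell}\pi^\circ$.

Proposition B.6(b) gives $\mathrm{TV}(R_m\rho_+,R_m\rho_-)\le\frac12$, so the next iteration at least halves $d$. Since $T\ge\lceil\log_2K\rceil+\lceil\log_2(1/\delta)\rceil$, we conclude that
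$$\mathrm{TV}(\mathrm{law}(G_T),R_m\pi^\circ)\le6T\delta.$$

**Inexact subroutines.** Run the algorithms of Fact A.3, stopping them at their time bounds and using a fixed admissible output if they fail. By Lemma B.3 and the warm-start bounds, $G_t$ is irregular in the exact run with probability at most $(5t+6)\delta$. On regular matrices the sampling error is at most $\delta$. So the implemented and exact runs can be coupled to agree except with probability $CT^2\delta$.

**The output.** Suppose $G_T\sim R_m\pi^\circ$, which has density $B/\zeta$. By Lemma B.2, on regular matrices the accepted pair $(G,\theta)$ has sub-probability law
$$(q/\zeta)\,F(G\theta)\,\gamma_m(dG)\,\sigma_m(d\theta).$$
This is $q/\zeta\ge1/40$ times the planted law of $\pi$. Using Lemma B.3, the output of one implemented run is therefore within $CT^2\delta$ of $(q/\zeta)\pi$ as a sub-probability measure.

Thus each run accepts with probability at least $1/80$, and an accepted output is within $CT^2\delta$ of $\pi$. All $J$ runs reject with probability at most $\delta$. The total error is at most $C\ell^2\delta\le\varepsilon$.

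Each oracle call costs $O(Nm)$ operations, and the coefficient updates cost $N\,\mathrm{poly}(M)$. Finally, $M=O(K\ell^4)$. ∎

## Appendix C. Remaining proofs

### C.1. Proof of Theorem 4.1

Let $W=AA^\top$, where $A$ is $d\times d$ with independent $\mathcal N(0,1/d)$ entries. Chewi et al. (2023, Theorem 18) prove the following. For each constant factor there is a $\delta_0>0$ such that estimating $\mathrm{tr}\,W^{-1}$ within that factor, with probability $1-\delta_0$, requires $\Omega(d)$ adaptive products with $W$.

Take $X=d^3W$, $Y=0$ and $\tau=1$. With probability $1-o(1)$, the eigenvalues $w_i$ of $W$ lie in $[d^{-3},5]$ (see Braverman et al., 2020). On this event (1) gives $\mathcal I\le Cd\log d$, which is at most $k$ for some $d$ of order $k/\log k$.

Under the posterior, $d^6\beta^\top W\beta$ has mean $\sum_id^6w_i/(1+d^6w_i^2)$. This lies between $\frac12\mathrm{tr}\,W^{-1}$ and $\mathrm{tr}\,W^{-1}$. A positive semidefinite Gaussian quadratic form is within a universal factor of its mean with probability at least $0.8$. So one run of the sampler and one extra product give a constant-factor estimate with probability at least $0.55$. The median of a constant number of runs succeeds with probability $1-\delta_0$. ∎

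### C.2. Proof of Corollary 5.2

Split the projection into $S=O(\alpha^{-2}\log(D/\varepsilon))$ independent blocks. Apply Theorem 5.1 to each with accuracy $\varepsilon/(2S)$. The draws can then be coupled to independent posterior draws except with probability $\varepsilon/2$.

One-dimensional log-concave distributions have uniformly bounded kurtosis. Apply median-of-means to each coordinate, and to half the squared differences of paired draws. With a union bound, this estimates each mean within $\alpha\Sigma_{dd}^{1/2}$ and each variance within a factor $1\pm\alpha/3$. Divide the variance estimates by $1-\alpha/3$. ∎

### C.3. Proof of Proposition 5.3

(a) We have $\mathbb E\,\mathrm{KL}(\pi\|\gamma)=I(\beta;Y)$. The law of total variance gives $\mathbb E\,\mathrm{tr}(I-\Sigma)=\mathbb E\|\mu\|^2\le2I(\beta;Y)$.

(b) Let $H=I+\tau X^\top X$ and $\Delta=\log\det H$. The Cramér–Rao inequality gives $\Sigma\succeq H^{-1}$, so $\mathrm{tr}(I-\Sigma)\le\Delta$.

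Integrating $\pi(\beta)\ge\pi(\bar\mu)e^{-(\beta-\bar\mu)^\top H(\beta-\bar\mu)/2}$ gives $\log F(\bar\mu)\le(\Delta+\|\bar\mu\|^2)/2$. Since $\nabla\log F(\bar\mu)=\bar\mu$, concavity yields
$$\mathrm{KL}(\pi\|\gamma)\le\log F(\bar\mu)+\bar\mu^\top(\mu-\bar\mu)\le\tfrac12\Delta+\tfrac12\|\bar\mu\|^2+\tfrac14\|\mu\|^2.$$
The last term is at most half the left side. Hence $\mathrm{KL}(\pi\|\gamma)\le\Delta+\|\bar\mu\|^2$. ∎

### C.4. Proof of Proposition 5.4

Let $X=I_N$, and let the likelihood be the indicator of $[-t,t]^N$. For $g\sim\gamma$, choose $t$ so that $\mathbb P(|g_1|>t)=(\log N)/N$. Then $t\le\sqrt{2\log N}$, $\mathrm{KL}(\pi\|\gamma)=O(\log N)$, and $\mathrm{tr}(I-\Sigma)=O(t^2\log N)$.

Let $P$ project onto the range of $U$. Under the approximation, $(I-P)\beta$ is Gaussian and independent of $P\beta$. By Anderson's inequality, the approximation gives the cube mass at most $\mathbb P(\|(I-P)g\|_\infty\le t)$.

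At least half of the indices satisfy $P_{nn}\le2/\log^2N$. With probability $1-o(1)$, all of these have $|(Pg)_n|\le a:=3/\sqrt{\log N}$. The mass of the cube is therefore at most $o(1)+\mathbb P(|g_1|\le t+a)^{N/2}$. Since $ta=O(1)$, we have $\mathbb P(|g_1|>t+a)\ge(\log N)/(CN)$, so this mass tends to zero. The posterior gives the cube mass one. ∎

### C.5. Proof of Theorem 5.5

If $\Omega$ had law $R_M\pi$, the output would have law $\pi$. So the error is at most $\frac12\mathbb E_{\gamma_M}|R_MF-1|$, however $w$ is chosen when $R_MF=0$.

Let $\kappa=4(k+1)/\varepsilon$ and $f=F\,1\{F\le e^\kappa\}$. Since $\mathbb E_\pi(\log F)_+\le k+1$, we have $\|F-f\|_1\le\varepsilon/4$.

Put $\psi(r)=\sum_{j\ge1}r^{2j}\|f_{2j}\|_2^2$. Gaussian hypercontractivity gives $\psi(r)\le\|f\|_{1+|r|}^2\le e^{2\kappa|r|}$. For $|r|\le1/\kappa$ we also have $\psi(r)\le\kappa^2r^2\psi(1/\kappa)$. Thus $\psi(r)\le\kappa^2r^2e^{2+2\kappa|r|}$ for all $r\in[-1,1]$.

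The inner product $c^\top c'$ in (2) is sub-Gaussian with variance proxy $1/M$. So $\mathrm{Var}(R_Mf)\le C\kappa^2/M$ when $M\ge\kappa^2$. The error is at most $\varepsilon/4+C\kappa/\sqrt M\le\varepsilon$. ∎

### C.6. Proof of Theorem 5.6

Take $N=1$ and $x=rv$, where $v$ is a uniform unit vector and $r\in[1,2]$. Let $t=\sqrt k$, let $\bar\Phi$ be the Gaussian tail function, and let $D\to\infty$. We may assume that $\Omega$ has rank $M$. If $P$ projects onto its range, the procedure sees only $Px$.

Given $r$, $P$, $Px$ and the output $\beta$, the variable $\beta^\top(I-P)x$ has mean zero and variance at most $r^2\|\beta\|^2/(D-M)$. Therefore
$$\mathbb P\big(\|\beta\|^2\le2D,\ |\beta^\top x-\beta^\top Px|>t/4\big)\le C/k.\tag{8}$$
Under each posterior below, $\|\beta\|^2\le2D$ with probability $1-o(1)$.

(a) Use $r=1$ and the likelihood $1\{x^\top\beta\ge t\}$. Then $\mathcal I\le1-\log\bar\Phi(t)\le k$. By (8), with probability at least $0.8$ we have both $\|\beta\|^2\le2D$ and $\beta^\top Px\ge3t/4$. On this event $\|Px\|^2\ge9k/(32D)$. Since $\mathbb E\|Px\|^2=M/D$, we get $M\ge k/5$.

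(b) Use the likelihood $1\{x^\top\beta\ge t\}+100\,\bar\Phi(t)\,1\{|x^\top\beta|\le1\}$. It is at most one, so $\mathrm{KL}(\pi\|\gamma)\le-\log\bar\Phi(t)\le k$.

The posterior probability of $\{x^\top\beta\ge t\}$ is at most $0.02$ when $r=1$. It is at least $0.98$ when $r^2=1+20/k$, because $\bar\Phi(t/r)/\bar\Phi(t)\to e^{10}$ as $k\to\infty$. By (8), the probabilities of $\{\beta^\top Px\ge t/2\}$ in the two cases differ by at least $\frac12$.

As $D\to\infty$, the coordinates of $\sqrt D\,Px$ converge in total variation to $\mathcal N(0,r^2I_M)$. By Pinsker's inequality, the two limits are within $C\sqrt M/k$ of each other. Hence $M\ge k^2/C$. ∎
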